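# Optimal Margins for Adaptive Safety with Control Barrier Functions and a Limited Number of Parameter Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the cost of limiting the number of parameter updates in adaptive safety control is determined under bounded disturbances. Without disturbances, a triggered Batch Least-Squares Identifier (BaLSI) handles $p$ unknown parameters with at most $p$ updates and no tightening of the barrier constraint. Suppose that the parameter norm is at most $R$, and that the regressor and the disturbance enter the barrier derivative with sizes at most $1$ and $\delta$. Consider well-posed certainty equivalence controllers whose deterministic identifiers make at most $N$ updates. For $N\ge p$ and $0<\delta\le R/\sqrt p$, the least tightening that is safe for all such systems lies between $1/6$ and $2$ times
$$(R/\sqrt p)^{p/(N+1)}\,\delta^{1-p/(N+1)}.$$
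For $N=p$ the ratio tends to one as $\delta\to0$, so the optimal margin has order $\delta^{1/(p+1)}$. For $N<p$ it is exactly $\delta+R/\sqrt{N+1}$. The lower bounds hold on one linear plant, and a regularized triggered identifier gives the upper bounds. The optimal exponent is also found for polynomial regressors in one exogenous variable. There, safety with conservatism of order $\sqrt\delta$ at fixed gain takes $2+\lceil\log_2(p-1)\rceil$ updates instead of $2p-1$.

## 1. Introduction

Safety constraints are commonly enforced by a Quadratic Program (QP) that combines a Control Lyapunov Function (CLF) with a Control Barrier Function (CBF) (Ames et al., 2017). Model errors are covered by tightening the CBF constraint (Jankovic, 2018). When the control objective conflicts with safety, this margin measures the performance that is given up.

Adaptive CBFs reduce the margin by estimating the unknown parameters (Taylor and Ames, 2020; Lopez et al., 2021). Recent designs obtain vanishing conservatism without excitation (Fisher et al., 2025) and robustness to derivative errors (Kamaldar, 2026), but they do not limit the number of updates. Shen et al. (2024) take a different route, based on the BaLSI of Karafyllis and Krstic (2018) and Karafyllis et al. (2020). Their estimate of $p$ parameters changes at most $p$ times, and their QP needs no margin. The update count comes from a rank argument, which requires exact data. This paper asks how well any identifier can do with $p$ updates, or with $N$ updates, once a small disturbance is present.

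Finitely many corrections under bounded noise go back to Yakubovich (1966), and selective least-squares updating to Fogel and Huang (1982). Ho et al. (2021) give finite mistake bounds for nonlinear control. In online learning, determinant arguments give counts of order $p$ times a logarithm (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013). Ruan et al. (2021) prove a nearly matching lower bound on policy switches in linear bandits. Other limits of adaptation, which do not involve an update budget, are studied by Tsakalis (1997) and Saligrama (2026).

These counts are sharp at best up to constant factors. In the present problem the count appears in the exponent of the disturbance level, so such estimates do not determine the order of the margin. To our knowledge, this order has not been determined before. There are three contributions.

- The least worst-case margin is found for certainty equivalence QP controllers with deterministic identifiers, under the bounds and well-posedness conditions of Section 2. It is found exactly for $N<p$, within absolute constants for $N\ge p$ and $\delta\le R/\sqrt p$, and with its exact small-disturbance constant for $N=p$. In particular, no redesign of the identifier of Shen et al. (2024) that keeps the budget of $p$ updates can guarantee a margin of smaller order than $\delta^{1/(p+1)}$.
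- The lower bounds come from a construction that passes the unresolved uncertainty of one parameter to the next and amplifies it. They extend beyond QP controllers to all deterministic switching controllers with limited gain.
- For polynomial regressors in one exogenous variable, the optimal exponent is found for every $N\ge1$. It is at least $1-(1+\ln(p-1))/N$. The corresponding upper bound covers the cruise control regressor of Shen et al. (2024) on a bounded speed range.

Section 2 formulates the problem and Section 3 presents the identifier. Section 4 proves the matching bounds, Section 5 treats polynomial regressors, and Section 6 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $e_j$ is the $j$th coordinate vector. $L_fh$ and $L_gh$ are Lie derivatives. An extended class $\mathcal K$ function is continuous, strictly increasing and zero at zero. The symbol $\delta$ always denotes the disturbance bound, and the relaxation term of the QP is written $\xi$.

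## 2. Preliminaries and Problem Formulation

Consider the model of Shen et al. (2024) with an added disturbance,
$$\dot x=f(x)+\phi(x)^T\theta+g(x)u+d(t). \tag{1}$$
The state $x$ is measured, and $f,\phi,g$ are known and locally Lipschitz. The constant vector $\theta\in\Re^p$ is unknown, and $d$ is measurable and locally bounded.

### 2.1 Preliminaries

The safe set is $\{x:h(x)\ge0\}$, where $h$ is continuously differentiable. Put $\psi=\phi\nabla h$, $w=\nabla h^Td$ and
$$y=\dot h-L_fh-L_gh\,u=\psi^T\theta+w. \tag{2}$$
Integrals of $y$ can be computed from $x$ and $u$ without differentiation.

Given an estimate $\hat\theta$, an extended class $\mathcal K$ function $\alpha$ and a *margin* $\mu\ge0$, the input minimizes a quadratic cost subject to a relaxed CLF constraint and
$$L_fh+L_gh\,u+\psi^T\hat\theta+\alpha(h)\ge\mu. \tag{3}$$
Shen et al. (2024) treat $d=0$ and $\mu=0$. In terms of the mismatch $\Delta=y-\psi^T\hat\theta$, constraint (3) reads
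$$\dot h\ge-\alpha(h)+\mu+\Delta. \tag{4}$$

**Assumption 1.** $h(x(0))>0$, and along the solution $\|\psi\|\le1$ and $|w|\le\delta$.

**Assumption 2.** For every constant $\hat\theta$, the QP is feasible and the closed loop has unique forward complete solutions.

### 2.2 Problem Formulation

Fix $R>0$. A pair $(\theta,d)$ is *admissible* if $\|\theta\|\le R$ and Assumption 1 holds. A bound $\|\psi\|\le B$ reduces to this case on replacing $R$ by $BR$, and a nominal value of $\theta$ can be absorbed into $f$.

**Definition 1.** An *identifier with budget $N$* is a deterministic causal rule that produces a right-continuous, piecewise constant $\hat\theta(t)$, with at most $N$ jumps for every admissible pair. It may use the entire measured history, the known functions and the numbers $R,\delta,\mu,N$.

**Definition 2.** The *optimal margin* $\mu^*(p,N,R,\delta)$ is the infimum of the numbers $\mu$ with the following property. For every system, QP and initial state under Assumptions 1–2, some identifier with budget $N$ keeps $h\ge0$ for all admissible pairs.

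The problem is to find $\mu^*$. The lower bounds will use the linear plant
$$\dot x_0=u+z^T\theta+w,\qquad \dot z=d_z,\qquad h=x_0, \tag{5}$$
with $x_0(0)>0$ and $z(0)=0$. Here $\psi=z\in\Re^p$ is a measured exogenous signal in the unit ball.

The control objective is $x_0=-1$, which conflicts with safety. Put $\bar u=u+z^T\hat\theta$ and $\bar x=x_0+1$. The QP minimizes $\bar u^2+\xi^2$ subject to $\bar x\bar u+\bar x^2\le\xi$ and (3), with $\alpha(h)=h$. Without (3), the minimizer would be
$$\bar u=-\bar x^3/(1+\bar x^2)\le-x_0-1/2.$$
Thus (3) is always active, Assumption 2 holds, and
$$u=-x_0-z^T\hat\theta+\mu,\qquad \dot x_0=-x_0+\mu+\Delta. \tag{6}$$

A larger class of controllers is also considered.

**Definition 3.** A *switching controller with budget $N$ and gain $L>0$* for (5) applies feedback laws $u=U(x_0,z)$ that are continuous and $L$-Lipschitz in $x_0$. The laws and switching times are selected by a deterministic causal rule, with at most $N$ switches for every admissible pair.

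**Remark 1.** Definition 3 does not restrict the gain with respect to $z$. It therefore allows regressor-dependent margins, such as those computed from a stored uncertainty set.

## 3. Adaptive Safety Controller Design

### 3.1 Regularized Batch Least-Squares Identifier

At the $i$th triggering moment $\tau_i$, one window $[\sigma_i,\tau_i]$ is selected and the averages
$$a_i=\frac1{\tau_i-\sigma_i}\int_{\sigma_i}^{\tau_i}\psi\,dt,\qquad b_i=\frac1{\tau_i-\sigma_i}\int_{\sigma_i}^{\tau_i}y\,dt \tag{7}$$
are recorded. For a design parameter $\lambda>0$, the estimate used on $[\tau_i,\tau_{i+1})$ is
$$\hat\theta_i=G_i^{-1}\sum_{j\le i}a_jb_j,\qquad G_i=\lambda I+\sum_{j\le i}a_ja_j^T. \tag{8}$$
It minimizes $\lambda\|\vartheta\|^2+\sum_{j\le i}(b_j-a_j^T\vartheta)^2$. In particular, $\hat\theta_0=0$.

### 3.2 Triggered Condition

Choose $\varepsilon$ and $\chi$ such that
$$\delta<\varepsilon<\mu,\qquad 0<\chi\le h(x(0)),\qquad \alpha(\chi)\le\mu-\varepsilon. \tag{9}$$
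Let $\tau_0=0$. Let $\tau_i$ be the first $t>\tau_{i-1}$, if there is one, at which
$$\max_{\sigma\in[\tau_{i-1},t]}\left\{\left|\int_\sigma^t\Delta\,ds\right|-\varepsilon(t-\sigma)\right\}=2^{-i}\chi, \tag{10}$$
and let $\sigma_i$ be the smallest maximizer. This is a two-sided cumulative sum test (Page, 1954), with geometrically decreasing alarm values as in Shen et al. (2024).

The left side of (10) is continuous and vanishes at $t=\tau_{i-1}$. Hence $\tau_i$ is well defined, $\sigma_i<\tau_i$, and
$$\|a_i\|\le1,\qquad |b_i-a_i^T\theta|\le\delta,\qquad |b_i-a_i^T\hat\theta_{i-1}|>\varepsilon. \tag{11}$$

## 4. Safety and Optimality Analysis

Three lemmas are established first. The first holds for any update law.

**Lemma 1.** *Suppose that $u$ satisfies (3), that (9) holds, and that (10) is triggered finitely many times. Then $h>0$ at all times. If moreover (3) is active for all large $t$ and $\alpha(\bar h)=2\mu$, then $\limsup_{t\to\infty}h\le\bar h+\chi$.*

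**Proof.** Splitting an interval at the triggering moments and using (10) gives
$$\left|\int_\sigma^t\Delta\,ds\right|<\varepsilon(t-\sigma)+\chi,\qquad 0\le\sigma\le t. \tag{12}$$
Suppose that $h$ first vanishes at time $t$, and let $\sigma$ be the last earlier time at which $h=\chi$. By (4) and (9), $\dot h\ge\varepsilon+\Delta$ on $[\sigma,t]$. Integration and (12) give $-\chi>-\chi$, a contradiction.

On any interval $[\sigma,t]$ where (3) is active and $h\ge\bar h$, we have $\dot h\le-\mu+\Delta$. The increment of $h$ is therefore at most $\chi-(\mu-\varepsilon)(t-\sigma)$. Thus $h\le\bar h$ at some time after (3) has become permanently active, and from then on $h\le\bar h+\chi$. ∎

The second lemma is the standard determinant argument for least squares (Azoury and Warmuth, 2001; Abbasi-Yadkori et al., 2011), with the constants retained.

**Lemma 2.** *Suppose that (8), (10) is triggered at least $n\ge1$ times. Put $\pi_i=\lambda(1+a_i^TG_{i-1}^{-1}a_i)$ and $k=\min\{p,n\}$. Then*
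$$\varepsilon^2\sum_{i=1}^n\frac1{\pi_i}\le\|\theta\|^2+\frac{n\delta^2}\lambda,\qquad \prod_{i=1}^n\pi_i=\lambda^{n-p}\det G_n, \tag{13}$$
$$\varepsilon^2\le\left(\delta^2+\frac{\lambda\|\theta\|^2}n\right)\left(1+\frac n{k\lambda}\right)^{k/n}. \tag{14}$$

**Proof.** Let $J_i$ be the minimum of the cost that defines $\hat\theta_i$. The cost at stage $i-1$ equals
$$J_{i-1}+(\vartheta-\hat\theta_{i-1})^TG_{i-1}(\vartheta-\hat\theta_{i-1}).$$
Adding the $i$th squared residual and minimizing gives
$$J_i-J_{i-1}=\lambda(b_i-a_i^T\hat\theta_{i-1})^2/\pi_i\ge\lambda\varepsilon^2/\pi_i.$$
Also $J_0=0$, and the choice $\vartheta=\theta$ gives $J_n\le\lambda\|\theta\|^2+n\delta^2$. This proves the inequality in (13). The identity follows from $\det G_i=(\pi_i/\lambda)\det G_{i-1}$.

The matrix $\sum_{i\le n}a_ia_i^T$ has rank at most $k$ and trace at most $n$. Hence $\prod_i\pi_i\le\lambda^n(1+n/(k\lambda))^k$. Combining this with (13) and $\sum_i\pi_i^{-1}\ge n(\prod_i\pi_i)^{-1/n}$ gives (14). ∎

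The lower bounds use the following variant of the shattered trees of online learning (Rakhlin et al., 2015). It has one scale for the disturbance and another for the prediction error.

**Definition 4.** A *tree of depth $n$ and gap $\gamma$* assigns a vector $a_i$ with $\|a_i\|\le1$ and a number $m_i$ to each sign string $(s_1,\dots,s_{i-1})\in\{\pm1\}^{i-1}$, $1\le i\le n$. For every $(s_1,\dots,s_n)$ there must exist $\theta$ with $\|\theta\|\le R$ and
$$|m_i+s_i\gamma-a_i^T\theta|\le\delta,\qquad i=1,\dots,n. \tag{15}$$

From now on, $\rho=R/\sqrt p$.

**Lemma 3.** *A tree of depth $n$ and gap $\gamma$ exists in each of the following cases.*

*(a) $\gamma=\delta$.*

*(b) $n\le p$ and $\gamma=\delta+R/\sqrt n$.*

*(c) $n>p$, $\delta>0$ and $\gamma=\delta(\beta^p-1)$, where $\beta>1$ satisfies*
$$\delta\beta^{n-1}(\beta+2)\le\rho. \tag{16}$$

**Proof.** For (a), take $a_i=0$, $m_i=0$ and $\theta=0$. For (b), take $a_i=e_i$, $m_i=0$ and $\theta=(R/\sqrt n)\sum_{i\le n}s_ie_i$.

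For (c), we maintain the following after $i$ signs have been chosen. There are an index $j\in\{1,\dots,p\}$ with $k:=jn-ip\ge0$, and a line segment $S\subset[-\rho,\rho]^j$, such that:

- $a_1,\dots,a_i$ are supported on the first $j$ coordinates, and every point of $S$ satisfies the first $i$ inequalities in (15);
- as $\vartheta$ runs over $S$, its last coordinate $\vartheta_j$ runs over an interval with half-width $\delta\beta^k$.

Denote the center of this interval by $c$. For $i=0$, take $j=1$ and $S=[-\delta\beta^n,\delta\beta^n]$. Now let $i<n$, and write $s=s_{i+1}$.

**Case 1: $k\ge p$.** Choose
$$a_{i+1}=\beta^{p-k}e_j,\qquad m_{i+1}=\beta^{p-k}c.$$
On $S$, the quantity $a_{i+1}^T\vartheta-m_{i+1}$ runs over $[-\delta\beta^p,\delta\beta^p]=[-\gamma-\delta,\gamma+\delta]$. Keep the subsegment on which it lies in $[s\gamma-\delta,s\gamma+\delta]$. The new inequality in (15) holds there, and $\vartheta_j$ has half-width $\delta\beta^{k-p}$, as required.

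**Case 2: $k\le p-1$.** Then $jn<(i+1)p\le np$, so $j<p$. Put $\zeta=\beta^{p-n}\le1/\beta$ and choose
$$a_{i+1}=\frac{e_j+\zeta e_{j+1}}{1+\zeta},\qquad m_{i+1}=\frac c{1+\zeta}.$$
Append to each $\vartheta\in S$ the coordinate
$$\vartheta_{j+1}=\frac{(1+\zeta)s\gamma-(\vartheta_j-c)}\zeta.$$
The result is a segment on which the earlier inequalities still hold and $a_{i+1}^T\vartheta=m_{i+1}+s\gamma$. It lies in $[-\rho,\rho]^{j+1}$, because
$$|\vartheta_{j+1}|\le\beta^{n-p}\big((1+\beta^{-1})\delta\beta^p+\delta\beta^{p-1}\big)=\delta\beta^{n-1}(\beta+2)\le\rho.$$
The new coordinate has half-width $\delta\beta^{k+n-p}$, and $k+n-p=(j+1)n-(i+1)p$, as required.

In both cases $\|a_{i+1}\|\le1$, and $a_{i+1},m_{i+1}$ do not depend on $s$. After $n$ steps, any point of $S$ padded with zeros satisfies (15) and has norm at most $\sqrt p\,\rho=R$. ∎

**Remark 2.** Applying Case 1 to each parameter separately gives a gap of order only $\sqrt\delta$ at depth $p+1$. The improvement comes from Case 2, which uses no further disturbance. An uncertainty in $\theta_j$ that is too small to force an update becomes a larger uncertainty in $\theta_{j+1}$. At depth $p+1$, the first error is amplified along the whole chain of parameters, much as a perturbation of a Jordan block is.

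The main results can now be stated.

**Theorem 1.** *Under Assumptions 1–2, consider the scheme (3), (7)–(10) with any $\lambda>0$.*

*(i) For every $\theta\in\Re^p$, there are finitely many triggers, so Zeno behavior is excluded, and $h>0$ at all times.*

*(ii) If $\varepsilon^2$ exceeds the right side of (14) with $n=N+1$ and $\|\theta\|=R$, the identifier has budget $N$.*

**Proof.** As $n\to\infty$, the right side of (14) tends to $\delta^2<\varepsilon^2$. Thus the number of triggers is finite, and Lemma 1 gives (i). Under the condition in (ii), $N+1$ triggers would contradict (14). ∎

As in Shen et al. (2024), safety needs no prior bound on $\theta$. The bound $R$ is used only to count the updates.

**Theorem 2.** *Suppose that a tree of depth $N+1$ and gap $\gamma>0$ exists, and consider the plant (5).*

*(i) For every $\mu\ge0$ and every identifier with budget $N$, some admissible pair makes the solution of (6) satisfy $\lim_{t\to\infty}x_0(t)\le\mu-\gamma$. In particular, $\mu^*\ge\gamma$.*

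*(ii) Let $0<\gamma'<\gamma$. For every switching controller with budget $N$ and gain $L$, there is an admissible pair for which either $x_0$ becomes negative or $\liminf_{t\to\infty}x_0(t)\ge2\gamma'/L$.*

**Proof.** The closed loop depends on $(\theta,d)$ only through the signals $z$ and $y=z^T\theta+w$. We construct these signals in stages $i=1,\dots,N+1$, each starting from $z=0$.

In stage $i$, the previous signs determine $a_i$ and $m_i$. We select two signs $s_i,o_i$, put $b_i=m_i+s_i\gamma$, and apply
$$(z(t),y(t))=o_i\eta(t)(a_i,b_i). \tag{17}$$
Here $\eta$ rises linearly from $0$ to $1$ and is then held at $1$.

If no update or switch ever occurs under this continuation, the stage lasts forever. Otherwise we wait until one has occurred and the rise is complete, lower $\eta$ linearly to $0$, and start the next stage. By causality, lowering $\eta$ does not remove that update.

Every signal built in this way is admissible. Indeed, complete the sign string arbitrarily, take $\theta$ from Definition 4, and set $w=y-z^T\theta$. Then (15) and (17) give $|w|\le\delta$. Each completed stage contains an update, so the budget forces one of the $N+1$ stages to last forever. It remains to select the signs.

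(i) Let $\hat\theta$ be the estimate at the start of stage $i$. Choose $s_i$ so that $|b_i-a_i^T\hat\theta|\ge\gamma$, and then $o_i$ so that $o_i(b_i-a_i^T\hat\theta)\le-\gamma$. In the stage that lasts forever, $\Delta$ is eventually a constant not exceeding $-\gamma$. The claim follows from (6).

(ii) Let $U$ be the law at the start of stage $i$. Put $o_i=1$, $F(x_0)=U(x_0,a_i)+m_i$ and $I=[0,2\gamma'/L]$. If the stage lasts forever, then eventually $\dot x_0=F(x_0)+s_i\gamma$.

If $F\le\gamma'$ on $I$, choose $s_i=-1$. Then $\dot x_0\le\gamma'-\gamma<0$ on $I$, so the solution either becomes negative or stays above $I$.

Otherwise $F>\gamma'$ at some point of $I$, and the Lipschitz bound gives $F>-\gamma'$ throughout $I$. Choose $s_i=1$. Then $\dot x_0>\gamma-\gamma'$ on $I$, so a solution that remains nonnegative eventually stays above $I$. ∎

**Theorem 3.** *Let $q=p/(N+1)$ and, for $N\ge p$, let $M=\rho^q\delta^{1-q}$. The optimal margin of Definition 2 satisfies the following.*

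*(i) If $N<p$ and $\delta\ge0$, then $\mu^*=\delta+R/\sqrt{N+1}$.*

*(ii) If $N\ge p$ and $0<\delta\le\rho$, then $M/6\le\mu^*\le2M$. For fixed $p,N,R$,*
$$1\le\liminf_{\delta\to0}\frac{\mu^*}M\le\limsup_{\delta\to0}\frac{\mu^*}M\le\sqrt2.$$

*(iii) If $N=p$, then for fixed $p,R$ and $\delta\to0$,*
$$\mu^*=(1+o(1))\,(R/\sqrt p)^{p/(p+1)}\,\delta^{1/(p+1)}.$$

**Proof.** Put $n=N+1$. By Theorem 1, for every $\lambda>0$ the number $(\mu^*)^2$ is at most the right side of (14) with $\|\theta\|=R$.

(i) This bound equals $(\delta^2+\lambda R^2/n)(1+1/\lambda)$, whose infimum over $\lambda$ is $(\delta+R/\sqrt n)^2$. Lemma 3(b) and Theorem 2 give the reverse inequality.

(ii) The choice $\lambda=n\delta^2/R^2$ gives
$$\mu^*\le\sqrt2\,\delta\,(1+\rho^2/\delta^2)^{q/2}=\sqrt2\,M\,(1+\delta^2/\rho^2)^{q/2}, \tag{18}$$
which implies both upper bounds.

Lemma 3(a) gives $\mu^*\ge\delta$. If $\delta\ge\rho/3$, this is at least $M/3$. If $\delta<\rho/3$, then $\beta=(\rho/(3\delta))^{1/n}>1$ satisfies (16), so
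$$\mu^*\ge3^{-q}M-\delta\ge M/3-\delta.$$
Averaging this with $\mu^*\ge\delta$ gives $\mu^*\ge M/6$.

For the lower limit, choose $\beta$ with equality in (16). As $\delta\to0$, we have $\beta\to\infty$ and $\delta\beta^n/\rho\to1$. Hence $\delta(\beta^p-1)/M\to1$.

(iii) By (ii), only the upper bound is needed. Fix $c>1$ and run the scheme with $\varepsilon=cM$ and $\lambda=\delta^2/\sqrt\varepsilon$. We show that its budget is $p$ when $\delta$ is small. The asymptotic estimates below depend only on $p,R,c$. Note that
$$\delta\rho^p=(\varepsilon/c)^{p+1},\qquad \lambda=O(\varepsilon^{2p+3/2}),\qquad \delta^2/\lambda\to0.$$

Suppose that $p$ triggers have occurred. Let $A$ be the square matrix with rows $a_1^T,\dots,a_p^T$, and let $D=|\det A|$. By (13),
$$\varepsilon^2\sum_{i\le p}\pi_i^{-1}\le(1+o(1))R^2,\qquad \det G_p=\prod_{i\le p}\pi_i.$$
The inequality of arithmetic and geometric means gives the first bound below. The second follows from $\pi_1=\lambda+\|a_1\|^2$ and $\pi_i\ge(1-o(1))\varepsilon^2/R^2$:
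$$\det G_p\ge(1-o(1))(\varepsilon/\rho)^{2p},\qquad \det G_p\ge(1-o(1))\|a_1\|^2(\varepsilon/R)^{2p-2}.$$
Since $\det G_p=D^2+O(\lambda)$ and $\lambda=o(\varepsilon^{2p})$, the first bound shows that $D^2=(1-o(1))\det G_p$. Consequently
$$1/D\le(1+o(1))(\rho/\varepsilon)^p,\qquad \|a_1\|/D=O(\varepsilon^{1-p}).$$

By Cramer's rule and Hadamard's inequality, the first column of $A^{-1}$ has norm at most $1/D$, and every other column has norm at most $\|a_1\|/D$. Thus $\|A^{-1}\|=O(\varepsilon^{-p})$. The vector $\nu$ with entries $b_i-a_i^T\theta$ satisfies
$$\|A^{-1}\nu\|\le\delta\,\frac{1+(p-1)\|a_1\|}D\le\big(c^{-p-1}+o(1)\big)\varepsilon.$$
From (8),
$$\hat\theta_p-\theta=-\lambda G_p^{-1}\theta+(G_p^{-1}A^TA)A^{-1}\nu.$$
The first term has norm at most $\lambda R\|A^{-1}\|^2=O(\varepsilon^{3/2})$, and $\|G_p^{-1}A^TA\|\le1$. Therefore $\|\hat\theta_p-\theta\|+\delta<\varepsilon$ for small $\delta$, and (11) rules out another trigger. By Theorem 1(i), $\mu^*\le cM$ for small $\delta$. Since $c>1$ was arbitrary, (iii) follows. ∎

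**Remark 3.** The bounds are not an artifact of certainty equivalence. On (5), use the proposed identifier with $u=-Lx_0-z^T\hat\theta+\mu$. Lemma 1 with $\alpha(h)=Lh$ gives safety and $\limsup x_0\le2\mu/L+\chi$, where $\chi$ is arbitrarily small. By Theorem 2(ii), the least worst-case value of $\limsup x_0$ over all safe controllers of Definition 3 therefore obeys the estimates of Theorem 3, multiplied by $2/L$.

**Remark 4.** The loss is large even for few parameters. Let $\rho=1$ and $\delta=10^{-6}$.

- For $p=N=3$, the value $\beta=31$ satisfies (16), so $\mu^*>0.029$.
- For $p=3$ and $N=11$, (18) gives $\mu^*<4.5\times10^{-5}$.
- For $p=N=10$, the value $\beta=3.3$ gives $\mu^*>0.15$.

With $\theta$ known, the margin $10^{-6}$ suffices in each case.

**Remark 5.** The bounds of Theorem 3(ii) tend to zero with $\delta$, in agreement with Shen et al. (2024). Part (i) with $\delta=0$ shows that their count $p$ cannot be reduced. Exponents of the form $1-p/n$ also occur in the determinant-based upper bounds for greedy approximation of DeVore et al. (2013). The new ingredients here are the matching construction of Lemma 3(c) and the sharp constant in (iii).

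## 5. Results for the Cruise Control Regressor

In the cruise control example of Shen et al. (2024), $\psi$ is proportional to $[1,v_f,v_f^2]^T$, where $v_f$ is the vehicle speed. On a bounded speed range, after a change of scale, this is the case $p=3$ of
$$\psi=p^{-1/2}[1,v,\dots,v^{p-1}]^T,\qquad v(t)\in[0,1]\text{ continuous and measured}. \tag{19}$$
Such a regressor cannot follow the paths (17), and better exponents are possible. For $p\ge2$ and $N\ge1$, define
$$T=\min_{k_1,\dots,k_N\in\{1,\dots,p-1\}}\ \max_{1\le i\le N}T_i,\qquad T_i=\sum_{j>i}\frac{k_i}{k_j},\qquad \kappa_N=\frac T{1+T}. \tag{20}$$

We keep (10) and $\hat\theta_0=0$, but replace (8) by a set-membership law. The estimate $\hat\theta_i$ is now the vector $\vartheta$ of least norm such that
$$\left|\int_\sigma^t(y-\psi^T\vartheta)\,ds\right|\le\delta(t-\sigma),\qquad 0\le\sigma\le t\le\tau_i. \tag{21}$$
These constraints define a closed convex set containing $\theta$, so $\|\hat\theta_i\|\le\|\theta\|$.

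**Theorem 4.** *Let $p\ge2$, $N\ge1$ and $0<\delta\le1$. There are constants $C,c>0$, depending only on $p,N,R$, such that the following holds.*

*(i) Under Assumptions 1–2 and (19), the identifier (10), (21) with $\varepsilon=C\delta^{\kappa_N}$ has budget $N$. Hence Lemma 1 applies to all admissible pairs, for every $\mu>\varepsilon$ and $\chi$ as in (9).*

*(ii) In (5), let $z$ be the regressor (19), with $v$ exogenous and $v(0)=0$. For every switching controller with budget $N$ and gain $L$, there is an admissible pair for which either $x_0$ becomes negative or $\liminf_{t\to\infty}x_0(t)\ge c\delta^{\kappa_N}/L$.*

*(iii) The exponent satisfies*
$$\kappa_N\ge1-\frac1N\sum_{k=1}^{p-1}\frac1k,$$
*and $\kappa_N\ge1/2$ if and only if $N\ge2+\log_2(p-1)$.*

**Proof.** Put $\varepsilon_0=\delta^{\kappa_N}$ and $r=\delta/\varepsilon_0$. Then $r\le1$ and $r^T=\varepsilon_0$.

(i) Suppose that $N+1$ triggers occur. For $i\ge1$, let $\ell_i$ be the length of the interval $I_i=v([0,\tau_i])$. Expand the estimation error about $v_0=v(0)$:
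$$P_i(v)=\psi(v)^T(\theta-\hat\theta_i)=\sum_{k=0}^{p-1}c_{ik}(v-v_0)^k.$$
We have $|P_i|\le2R$ on $[0,1]$. By (21) and the continuity of $v$, we also have $|P_i|\le2\delta$ on $I_i$. In particular, $|c_{i0}|\le2\delta$.

Each of these two intervals contains a subinterval of half its length with endpoint $v_0$. Rescale that subinterval to $[0,1]$ and use the equivalence of norms on polynomials of degree less than $p$. This gives a constant $K=K(p,R)>0$ such that
$$|c_{ik}|\le K,\qquad |c_{ik}|\ell_i^k\le K\delta,\qquad 1\le k\le p-1. \tag{22}$$
The second bound is trivial if $\ell_i=0$.

Set $C=3+(p-1)K$. For $1\le i\le N$, trigger $i+1$ implies that $|P_i|>\varepsilon-\delta$ somewhere in $I_{i+1}$. Hence
$$\sum_{k\ge1}|c_{ik}|\ell_{i+1}^k>\varepsilon-3\delta\ge(p-1)K\varepsilon_0,$$
and some $k_i\in\{1,\dots,p-1\}$ satisfies $|c_{ik_i}|\ell_{i+1}^{k_i}>K\varepsilon_0$. By (22),
$$\ell_{i+1}^{k_i}>\varepsilon_0,\qquad \ell_i\le r^{1/k_i}\ell_{i+1}.$$
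Since $\ell_{N+1}\le1$, iterating the second inequality gives $\ell_{i+1}^{k_i}\le r^{T_i}$. By (20), some $i$ has $T_i\ge T$. For this index, $\varepsilon_0<r^{T_i}\le r^T=\varepsilon_0$, a contradiction.

(ii) Take a minimizing sequence in (20). Put $\ell_{N+1}=1$ and $\ell_i=r^{1/k_i}\ell_{i+1}$, and define
$$Q_0(v)=\varepsilon_0,\qquad Q_i(v)=\varepsilon_0(v/\ell_{i+1})^{k_i},\quad 1\le i\le N.$$
Since $\ell_{i+1}^{k_i}=r^{T_i}\ge\varepsilon_0$, each $Q_i$ is a monomial with coefficient at most one. Moreover $Q_i(\ell_{i+1})=\varepsilon_0$, and for $i\ge1$ we have $|Q_i|\le\delta$ on $[0,\ell_i]$.

Let $c=\min\{1,\rho\}/(N+1)$. For every choice of signs, $c\sum_{i=0}^Ns_iQ_i=\psi^T\theta$ for some $\theta$ with $\|\theta\|\le R$.

In stage $i=0,\dots,N$, raise $v$ to $\ell_{i+1}$ and hold it there until a switch has occurred in this stage. Throughout the stage, apply $y=c\sum_{j\le i}s_jQ_j(v)$. Whatever the later signs are, the disturbance $w=-c\sum_{j>i}s_jQ_j(v)$ satisfies $|w|\le\delta$.

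While $v$ is held, $y=m_i+s_ic\varepsilon_0$, where $m_i$ depends only on the earlier signs. Select $s_i$ at the start of the stage as in the proof of Theorem 2(ii), with $\gamma=c\varepsilon_0$ and $\gamma'=\gamma/2$. One of the $N+1$ stages must last forever, and that proof gives the claim.

(iii) Let $n_l$ be the number of entries equal to $l$ in a minimizing sequence. Fix $k\le p-1$. If $i$ is the first index with $k_i\ge k$, then
$$1+T\ge\sum_{j\ge i}\frac{k_i}{k_j}\ge k\sum_{l\ge k}\frac{n_l}l.$$
The outer inequality is trivial if there is no such index. Dividing by $k$ and summing over $k$ gives $(1+T)\sum_k1/k\ge\sum_ln_l=N$. This proves the first claim.

The second claim says that $T<1$ exactly when $p-1>2^{N-2}$. It is clear for $N=1$, so let $N\ge2$.

Suppose that $T<1$, and put $S_i=\sum_{j\ge i}1/k_j$ for a minimizing sequence. For $i<N$ we have $S_{i+1}<1/k_i$, and thus $S_i>2S_{i+1}$. Hence
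$$1>S_2\ge2^{N-2}S_N\ge2^{N-2}/(p-1).$$
Conversely, if $p-1>2^{N-2}$, the sequence $(1,2,4,\dots,2^{N-2},p-1)$ has $T_N=0$ and
$$T_i=1-2^{i-1}\left(\frac1{2^{N-2}}-\frac1{p-1}\right)<1,\qquad i<N.$$
Thus $T<1$. ∎

For $p=3$ and $N=2,3,4$, the minimum in (20) is attained by $(1,2)$, $(1,2,2)$ and $(1,1,2,2)$. The resulting exponents of $\delta$ are compared below.

| Number of updates $N$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| General regressor, $p=3$ | 0 | 0 | 1/4 | 2/5 |
| Regressor $[1,v,v^2]^T$ | 0 | 1/3 | 1/2 | 2/3 |

**Remark 6.** The exponent $1/2$ takes $2p-1$ updates for general regressors, but only $2+\lceil\log_2(p-1)\rceil$ for (19). Theorem 4(i) holds however $v$ is generated, whereas Theorem 4(ii) needs $v$ to be exogenous. It does not exclude better performance by a vehicle that varies its own speed in order to learn.

## 6. Conclusion

In this paper, the tradeoff between parameter updates, disturbance level and worst-case safety margin has been determined for deterministic triggered identifiers under Assumptions 1–2. For small $\delta$, the optimal margin with $N\ge p$ updates has order $\delta^{1-p/(N+1)}$. The $p$ updates that suffice for exact data therefore give only $\delta^{1/(p+1)}$, while a margin proportional to $\delta$ takes on the order of $p\ln(\rho/\delta)$ updates. Polynomial regressors in one variable admit much better exponents. The exact constant for $N>p$, randomized identifiers and polynomial regressors in several variables are not settled here.
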